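# Shrinking Can Make SMO-type Decomposition Methods Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking is a standard heuristic for training support vector machines. Variables that look settled are set aside, and the gradient is reconstructed later to check them. Existing theory shows that such decisions are eventually correct, but does not bound the cost of early mistakes. This article shows that the cost can be exponential in the number $l$ of training points. The main results are: 1) data sets that the LIBSVM algorithm solves in at most 1005 iterations without shrinking, but only after $2^{\Omega(l)}$ gradient reconstructions with it, 2) an exponential lower bound for a general class of shrinking rules, even when sub-problems are solved exactly, and 3) the number of rounds for which variables must be retained to prevent this behavior, determined up to an additive constant. Extensions to caching, chunking, linear programming, and the Lasso are also given.

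## I. Introduction

A support vector machine (SVM) [1], [5] is trained on points $\mathbf{x}_1,\ldots,\mathbf{x}_l$ with labels $y_i\in\{1,-1\}$ by solving

$$\begin{aligned}\min_{\boldsymbol\alpha}\quad & f(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\mathbf e^T\boldsymbol\alpha\\ \text{subject to}\quad&0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad \mathbf y^T\boldsymbol\alpha=0.\end{aligned}\tag{1}$$

Here $\mathbf e$ is the all-ones vector and $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$ for a positive semi-definite kernel $K$. Sequential Minimal Optimization (SMO) [20] solves (1) by minimizing over two variables at a time.

Implementations combine SMO with shrinking and caching [14], [2]. Shrinking fixes the bounded variables that appear to be optimal and works on the others. When this smaller problem is solved, the whole gradient is reconstructed. If some fixed variables violate the optimality condition, they are put back, the problem is shrunk again, and another round begins.

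Building on [17], Chen, Fan, and Lin [3, Theorem 6] explained why these techniques work. After finitely many iterations, every variable whose optimality condition holds strictly has reached its final value and passes the shrinking test. Software cannot know when this moment has come, so it shrinks earlier and makes mistakes. The iteration bounds in [13], [18] concern methods without shrinking. The authors of LIBSVM ask whether shrinking is always better, and report cases in which reconstruction outweighs the savings [2]. To our knowledge, it has been unknown whether the number of rounds is even polynomial in $l$.

One might expect few rounds, because each round restores *all* violating variables and then solves an entire quadratic program. We prove that exponentially many may be needed. This happens on problems that SMO without shrinking solves in a constant number of iterations, and after a first shrinking step that misjudges only two variables.

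Section II defines a general class of shrinking rules and states the main theorem. Section III builds a binary counter from linear inequalities. Section IV turns it into a quadratic program, and Section V into SVM data. Section VI gives upper bounds and extensions. Section VII concludes.

## II. Existing and General Shrinking Rules

### A. Existing Rules

Write $\gamma_i=-y_i\nabla f(\boldsymbol\alpha)_i$ and

$$\begin{aligned}I_{\rm up}&=\{i\mid \alpha_i<C,\ y_i=1\ \text{ or }\ \alpha_i>0,\ y_i=-1\},\\ I_{\rm low}&=\{i\mid \alpha_i<C,\ y_i=-1\ \text{ or }\ \alpha_i>0,\ y_i=1\}.\end{aligned}$$

For an *active set* $A$ of indices, let

$$m_A=\max_{i\in A\cap I_{\rm up}}\gamma_i,\qquad M_A=\min_{i\in A\cap I_{\rm low}}\gamma_i,\qquad J_A(\boldsymbol\alpha)=\{i\in A\mid M_A\le\gamma_i\le m_A\}.$$

We omit the subscript when $A$ contains all indices. A feasible point is optimal in the variables of $A$ if and only if $m_A\le M_A$. The shrinking rule of [3] and LIBSVM removes the indices outside $J_A$.

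An SMO iteration on $A$ selects $i\in A\cap I_{\rm up}$ and $j\in A\cap I_{\rm low}$ with violation $\delta=\gamma_i-\gamma_j>0$. We call $i$ the *first index* and $j$ its *partner*. Put $\kappa=K_{ii}+K_{jj}-2K_{ij}$. The iteration increases $y_i\alpha_i$ and decreases $y_j\alpha_j$ by the largest feasible $\lambda\le\delta/\kappa$. It reduces $f$ by at least $\lambda\delta/2$. We consider two working set selections.

**WSS 1 (Constant-factor violating pair [3])** For a fixed $0<\sigma\le1$, select any pair with $\delta\ge\sigma(m_A-M_A)$.

**WSS 2 (Second-order selection [8])** Select $i$ with $\gamma_i=m_A$, and then a partner maximizing $\delta^2/\kappa$.

WSS 1 includes the maximal violating pair, and LIBSVM uses WSS 2. At $\boldsymbol\alpha=\mathbf 0$ all positive points are tied. We assume that this initial tie is broken by position in the data set. Later ties may be broken arbitrarily.

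### B. A General Scheme

A cautious rule may retain a variable for several rounds after it begins to look optimal. We describe this by an integer $r\ge0$, the *patience*. Two further integers $s_0,s\ge0$ allow some iterations before each shrinking step.

**Algorithm 1 (Decomposition with shrinking)**

1) Starting from $\boldsymbol\alpha=\mathbf 0$, perform between $1$ and $s_0+1$ SMO iterations on the whole problem. Set $t=0$.

2) Call the current point $\boldsymbol\beta^t$. Ignoring negative superscripts, choose any $A$ with
$$J(\boldsymbol\beta^t)\subset A\subset J(\boldsymbol\beta^t)\cup\cdots\cup J(\boldsymbol\beta^{t-r}).\tag{2}$$

3) Fix the variables outside $A$ and do one of the following.

   a) Solve the sub-problem exactly, by any method.

   b) Perform SMO iterations on $A$, and end at any point with $m_A-M_A\le1/2$. Before any iteration, any indices outside $J_A$ may be removed from $A$.

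4) Call the result $\boldsymbol\alpha^t$ and reconstruct the gradient. If $m-M\le\epsilon$, stop. Otherwise perform at most $s$ SMO iterations on the whole problem, increase $t$ by one, and go to Step 2.

Steps 2–4 form a *round*.

### C. Main Result

**Theorem 1** *Let $n\ge1$, $r,s_0,s\ge0$, $0<\sigma\le1$, and $0<\epsilon\le1/2$. Put $P=r+2$. There is an instance of (1) with the linear kernel and*

$$l=2nP(s+1)+P+s_0+6$$

*points that has the following properties.*

1) *Without shrinking, SMO with WSS 2 goes from $\mathbf 0$ to a point with $m-M\le\epsilon$ in at most $s_0+P+3$ iterations.*
2) *Every run of Algorithm 1, with WSS 1 or WSS 2, has at least $2P(2^n-1)$ rounds.*
3) *Only $P$ of the variables removed by the first shrinking step differ from their values in an optimal solution.*

*The data and $C$ are rational, with bit length polynomial in $l$, $\log(1/\sigma)$, and $\log(1/\epsilon)$.*

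LIBSVM shrinks every $\min(l,1000)$ iterations, and also one iteration after an unsuccessful optimality check. It ends rounds at tolerance $\epsilon$, and once at $10\epsilon$. Thus we may take $r=0$, $s=1$, and $s_0=1000$. One detail of the $10\epsilon$ step is addressed after the proof.

**Corollary 1** *Consider the LIBSVM algorithm in exact arithmetic, with no iteration limit and the default $\epsilon=10^{-3}$. For every $n$, there is an instance with $8n+1008$ points on which it takes at most $1005$ iterations without shrinking, and at least $4(2^n-1)$ gradient reconstructions with shrinking.*

## III. A Binary Counter Made of Linear Inequalities

At a non-optimal solution of a sub-problem, some constraint needed at the optimum is violated, and Algorithm 1 restores it. We therefore cannot hide the important constraints. Instead, we split each important inequality into $P$ pieces that force progress only together. A clock makes a different piece violated in each round. By the time the last piece is restored, the first has been removed.

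### A. The Inequalities

There are $n$ levels. Level $k$ has variables $z_{k,1},\ldots,z_{k,2P}$, so the counter has $d=2nP$ variables. We also use variables $h$ and $\xi_0,\ldots,\xi_{P-1}$. The *input* $z_{k,0}$ of level $k$ is a linear function defined by

$$z_{n,0}=h,\qquad z_{k-1,0}=z_{k,0}-z_{k,P}+z_{k,2P}.\tag{3}$$

Index vectors in $R^P$ by $0,\ldots,P-1$. Let $\mathbf c^j$ have entry $2-2P$ at position $j\bmod P$ and entry $2$ elsewhere. Put $H=2^{P+2}P^2$ and $G=(4n+1)H$. The *clocks* are the linear functions

$$\mathbf u^0=\mathbf 0,\qquad \mathbf u^k=G\mathbf u^{k-1}+\sum_{j=0}^{2P-1}(z_{k,j}-z_{k,j+1})\mathbf c^j.\tag{4}$$

The entries of each clock sum to zero identically.

Our constraints require the following functions to be nonnegative:

$$\begin{aligned}
g_{k,j}&=z_{k,j+1}-2z_{k,j}+1+2^ju^{k-1}_j,&&0\le j<P&&\text{(tokens)},\\
g_{k,j}&=z_{k,j+1}-2z_{k,j}+1,&&P\le j<2P&&\text{(releases)},\\
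g_{\rm sw}&=h-1+\textstyle\sum_j\xi_j&&&&\text{(the switch)},\\
g_{{\rm ex},j}&=\xi_j+\textstyle\sum_{i<j}\eta_{ji}\xi_i-1+u^n_j,&&0\le j<P&&\text{(exits)}.
\end{aligned}\tag{5}$$

The small numbers $\eta_{ji}$ are fixed in Section IV. Tokens and releases are the *counter constraints*. The exits determine the optimum, while the switch turns the counter on when they are not all present.

Call $z_{k,P},\ldots,z_{k,2P}$ *gates* and $z_{k,1},\ldots,z_{k,P-1}$ *links*. Summing the tokens of a level eliminates its links and the clock:

$$\sum_{j<P}2^{-j}g_{k,j}=2^{1-P}(z_{k,P}-1)-2(z_{k,0}-1).\tag{6}$$

We use two consequences of this structure.

**(F1)** Fix $h$, the gates, and the links below level $k$. The links of level $k$ can give prescribed values to any $P-1$ of its tokens. To see this, solve forward from $z_{k,0}$ and backward from $z_{k,P}$. The remaining token is then determined by (6).

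**(F2)** For fixed $h$, any prescribed values of the counter constraints determine the counter variables uniquely. Indeed, (6) and the releases determine the gates from level $n$ downward. Then (F1) determines the links from level $1$ upward.

### B. The Configurations

A *configuration* has $h=1$, $\boldsymbol\xi=\mathbf 0$, a *current level* $k^*$, and a *position* $p\in\{0,\ldots,2P-1\}$. At the current level, $z_{k^*,j}=1$ for $j\le p$ and $z_{k^*,j}=0$ for $j>p$. Each other level is in one of three states.

- *Off:* its input and all its variables are $0$.
- *Waiting:* its input is $1$ and all its variables are $0$.
- *Done:* its input and gates are $1$, and its links are $z_{k,j}=1-2^{j-1}\sum_{i<j}u_i^{k-1}$.

Levels above $k^*$ are waiting or done. Levels below $k^*$ are all done if $p<P$, and all off if $p\ge P$. These inputs agree with (3).

The first configuration has $k^*=1$, $p=0$, and all other levels waiting. If $p<2P-1$, the next configuration increases $p$ by one. Otherwise level $k^*$ becomes done, and there are two cases.

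- If $k^*>1$, the lower levels restart. Level $1$ becomes current at position $0$, and levels $2,\ldots,k^*-1$ wait.
- If $k^*=1$, the lowest waiting level becomes current at position $0$. If there is none, the sequence ends.

A run of levels $1,\ldots,k$ thus consists of two runs of levels $1,\ldots,k-1$, separated by the $2P$ positions of level $k$. The whole sequence has

$$T=2P(2^n-1)$$

configurations, denoted by $\mathbf z^0,\ldots,\mathbf z^{T-1}$. At time $t$ we have $p\equiv t\pmod P$.

**Lemma 1** *At $\mathbf z^t$, we have $\mathbf u^k=\mathbf 0$ for $k<k^*$. For $k\ge k^*$, we have $u^k_j\le-2$ if $j\equiv t\pmod P$, and $u^k_j\ge2$ otherwise.*

The proof is in Appendix A. Let $B_t$ be the set of constraints tight at $\mathbf z^t$, and let $E_t$ be the set of those tight or violated. Put $U_t=E_t\cup\cdots\cup E_{t-r}$, ignoring negative times. We call $i^*=(k^*,p)$ the *leading constraint* at time $t$.

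**Lemma 2** *All constraints have integer values at $\mathbf z^t$, and the following hold.*

1) *$B_t$ consists of the switch, the constraints of the done levels, and $(k^*,j)$ for $j<p$.*
2) *The violated constraints are $i^*$, with value $-1$, token $t\bmod P$ of every waiting level, and exit $t\bmod P$.*
3) *If $t\le T-2$, then $B_{t+1}\subset B_t\cup\{i^*\}$, and $\mathbf z^{t+1}$ satisfies every constraint in $U_t$.*
4) *If $t\le T-2$, then $U_t$ misses an exit and a token of every waiting level. If also $p<P-1$, it misses a token of the current level.*

*Proof:* Statements 1) and 2) follow by substitution in (5), using Lemma 1. The inclusion in 3) follows from 1).

By 2), successive violations of a constraint are at least $P$ time steps apart. The switch is always tight, and exits are never tight. A tight counter constraint stays tight until its level goes off, and it is then strictly satisfied for $P$ configurations. Hence a constraint violated at time $t+1$ is strictly satisfied at each of the preceding $P-1=r+1$ times. This proves 3).

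At time $t+1$ some exit is violated, as is some token of each level named in 4). By 3), these constraints are outside $U_t$. ■

## IV. A Quadratic Program That Follows the Counter

### A. The Objective Function

Let $\omega$ be a large integer. Constants in $O(\cdot)$, and positive constants $c$, may depend on $n,P,s_0,s,\sigma$. They do not depend on $\omega$, on $t$, or on the choices made by the algorithm. We write $o(1)$ for a quantity that is $O(1/\omega)$.

Order the counter variables from heavy to light as follows. First come the gates of levels $n,n-1,\ldots,1$, and then the links of levels $1,2,\ldots,n$. Within a level, use increasing $j$. Give these variables the weights $\omega_q=\omega^{6d+4},\omega^{6d+3},\ldots,\omega^{5d+5}$ in that order. Set

$$\omega_h=\omega^{6d+5},\qquad \omega_*=\omega^{4d+4},\qquad W=\omega_h^2/\omega_*=\omega_*^2/\omega^2.$$

Introduce the coordinates

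$$\mathbf v=\big(\omega_hh,\ (\omega_qz_q)_q,\ (\omega_*\xi_j+W)_j\big).$$

The objective is $\Phi=\frac12\|\mathbf v\|^2$. Expanding it gives

$$\Phi=\tfrac12\omega_h^2(h-1)^2+\tfrac12\sum_q\omega_q^2z_q^2+\tfrac12\omega_*^2\|\boldsymbol\xi\|^2+\omega_h^2g_{\rm sw}+\text{constant}.\tag{7}$$

Assign a scale $\pi_i$ to each constraint. For $(k,j)$ it is the weight of the lightest variable in $g_{k,j}$. That variable is $z_{k,j+1}$, except that it is $z_{k,P-1}$ when $j=P-1$. Exits have scale $\omega_*$, and the switch has scale $\omega_*/(2P)$. Write

$$\pi_ig_i=\mathbf a_i^T\mathbf v+b_i.\tag{8}$$

Then $\|\mathbf a_i\|=O(1)$ and $b_i=O(W)$. By Lemma 2, every violated constraint other than $i^*$ has scale at most $\pi_{i^*}/\omega$.

Let $\boldsymbol\nu_j$ be the part of $\mathbf a_{{\rm ex},j}$ that comes from the clock. It satisfies

$$\|\boldsymbol\nu_j\|=O(\omega^{-d-1}),\qquad \sum_j\boldsymbol\nu_j=\mathbf 0.\tag{9}$$

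In order of increasing $i$, define $\eta_{ji}$ for $j>i$ by rounding $-\boldsymbol\nu_j^T\boldsymbol\nu_i-\sum_{k<i}\eta_{jk}\eta_{ik}$ to a multiple of $W^{-3}$. Then $\eta_{ji}=O(\omega^{-2d-2})$, and distinct exit vectors have inner products of size at most $W^{-3}$. Moreover,

$$\|\mathbf a_{{\rm ex},j}\|^2=1+O(\omega^{-2d-2}),\qquad b_{{\rm ex},j}=-W\big(1+O(\omega^{-2d-2})\big).\tag{10}$$

### B. Solutions of the Sub-problems

**Lemma 3** *The minimizer $\hat{\mathbf z}^t$ of $\Phi$ subject to $g_i\ge0$, $i\in B_t$, equals $\mathbf z^t+O(\omega^{-2})$. All these constraints are tight there. Its coordinates satisfy $\hat{\mathbf v}^t=\sum_{i\in B_t}\hat\alpha_i\mathbf a_i$ with $0<\hat\alpha_i=O(W)$.*

*Proof:* We first minimize subject to equalities. Since $g_{\rm sw}=0$, minimizing (7) over $\boldsymbol\xi$ gives $\xi_j=(1-h)/P$. This only adds $\omega_*^2/P$ to the squared weight of $h-1$.

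Call $h-1$ *idle*, and call $z_{k,j+1}$ idle if $(k,j)\notin B_t$. All idle variables vanish at $\mathbf z^t$. Every other counter variable is determined by heavier variables and the values of the constraints in $B_t$. For $z_{k,P}$ use (6), and for the others use (5).

We may therefore take the idle variables and the values of the counter constraints in $B_t$ as coordinates. Denote the corresponding directions by $\mathbf D^q$ and $\mathbf D^i$. Their entries are $O(1)$, and they have the following properties.

- The heaviest nonzero entry of $\mathbf D^q$ is a $1$ at the idle variable $q$.
- The heaviest nonzero entry of $\mathbf D^i$ is at least $1$, and lies at a variable equal to $1$ in $\mathbf z^t$. For $i=(k,j)$ this variable is $z_{k,P}$ if $i$ is a token and all tokens of its level are in $B_t$. Otherwise it is $z_{k,j+1}$.

Stationarity along $\mathbf D^q$ bounds each idle variable by $O(\omega^{-2})\|\hat{\mathbf z}^t\|$. Also, $\|\hat{\mathbf z}^t-\mathbf z^t\|$ is at most a constant times the largest absolute value of an idle variable. Together these give $\hat{\mathbf z}^t=\mathbf z^t+O(\omega^{-2})$.

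The multiplier of a counter constraint $i$ is the derivative of $\Phi$ along $\mathbf D^i$. The heaviest term dominates, so this multiplier is positive and $O(\omega_h^2)$. The multiplier of the switch is $\partial\Phi/\partial\xi_0=(1+o(1))\omega_h^2$. Thus the point is also optimal for the inequalities. Dividing each multiplier by $\pi_i$ gives $\hat\alpha_i$. ■

Write $\Phi_t=\Phi(\hat{\mathbf z}^t)$. Step 3b may remove variables at unpredictable moments. The next lemma shows that it cannot lose a member of $B_{t+1}$ and still make appreciable progress.

**Lemma 4** *Let $t\le T-2$ and $i\in B_{t+1}$. There are values of $h$, the counter variables, and $\boldsymbol\xi$, all $O(1)$, that satisfy every constraint in $U_t\setminus\{i\}$ and have*

$$\Phi\le\Phi_t+O(\pi_{i^*}^2/\omega^2).$$

*Proof:* We modify $\hat{\mathbf z}^t$, keeping $h$ fixed. Since $U_t$ misses an exit, at the end we can choose $\boldsymbol\xi=O(1)$ to satisfy the other exits and give $g_{\rm sw}$ any prescribed bounded value. The term $\omega_*^2\|\boldsymbol\xi\|^2$ is within the allowed error.

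If $i$ is the switch, make all counter constraints zero by (F2), and take $g_{\rm sw}=-1$. By (7), $\Phi$ decreases. In the remaining cases take $g_{\rm sw}=0$.

*Case 1: $i=i^*$.* Adjust the links of the levels above $k^*$, from the bottom up, using (F1). A waiting level has a token outside $U_t$, so we make its other tokens zero. At a done level (6) vanishes, so we can make all its tokens zero. Every counter constraint in $U_t\setminus\{i\}$ now holds. Only variables of weight at most $\pi_{i^*}/\omega$ have changed.

*Case 2: $p<P$ and $i=(k^*,j)$ with $j<p$.* Set $z_{k^*,j+1},\ldots,z_{k^*,P-1}$ to zero. The tokens before $i$ are unchanged, and those after it have value $1+o(1)$. Adjust the higher links as in Case 1. The heaviest changed variable drops from $1+o(1)$ to $0$, so $\Phi$ decreases.

*Case 3: any other $i=(k,j)$.* All tokens of level $k$ are then in $B_t$. The gate $z_{k,\max(P,j+1)}$ has value $1+o(1)$. Set it to zero and keep the heavier gates. Choose the lighter gates successively so that their releases, or the corresponding sums (6), vanish.

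All releases other than $i$ now hold. Indeed, the only release that could have been violated is $i^*$, and in that event its gate is among those just chosen.

Now consider a level whose tokens all belong to $U_t\setminus\{i\}$. We claim that (6) vanishes there.

- Below level $k$, this holds by construction.
- At level $k$, the constraint $i$ must be a release, so (6) is unchanged.
- Above level $k$, the gates are unchanged, so it suffices that the level is done. It cannot be waiting, by Lemma 2. If it were current, then $k<k^*$ and $i\in B_t\cap B_{t+1}$ would force $p<P-1$. Lemma 2 excludes this too.

Hence (F1), applied from level $1$ upward, satisfies all tokens in $U_t\setminus\{i\}$. Again the heaviest changed variable drops from $1+o(1)$ to $0$, so $\Phi$ decreases. ■

## V. Proof of the Main Result

### A. The Training Data

Put $L=\lceil4/\sigma\rceil$, $\omega_0=\omega W^2$, and $C=\omega_0^2$. There are three negative points, all at the origin. All other points are positive.

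Two positive points, the *anchors*, are $(1/\omega_0,0,\mathbf 0)$ and $(0,1/\omega_0,\mathbf 0)$. Order the data so that the first anchor wins the initial tie. The remaining points are called *ordinary* and have the form

$$\mathbf x_i=\big(b_i'/\omega_0,\ (b_i-b_i')/\omega_0,\ \mathbf a_i\big).$$

In the following table, $\mathbf n_i$ is a unit vector in a new coordinate used only by point $i$.

| Point | $\mathbf a_i$ | $b_i$ | $b_i'$ |
|---|---|---|---|
| each counter constraint and exit | from (8) | from (8) | $4$ |
| the switch | from (8) | from (8) | $1$ |
| $s$ *twins* of each counter constraint $j$ | $L\mathbf a_j+\omega_h\mathbf n_i$ | $L(b_j+\pi_j/2)$ | $4$ |
| $s_0$ *delay points* | $\mathbf n_i$ | $-L$ | $-L$ |

The total is $l$ as stated. The anchors supply the constants $b_i$. The delay points absorb the iterations in Step 1, and the twins absorb those in Step 4.

Write $\sum'$ for a sum over ordinary points. Put $\mathbf w=\sum_iy_i\alpha_i\mathbf x_i$ and $\mathbf v=\sum'\alpha_i\mathbf a_i$. Define the *residual* $\rho_i=-1-\gamma_i$. It is $0$ for negative points and $\mathbf x_i^T\mathbf w-2$ for positive points. The violation of a pair $(i,j)$ is $\rho_j-\rho_i$, and

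$$f(\boldsymbol\alpha)=\tfrac12\|\mathbf w\|^2-2\sum_{y_i=1}\alpha_i.\tag{11}$$

Let the variables of the anchors be $\theta_1C$ and $\theta_2C$. We will verify that every iterate after the first iteration satisfies

$$f(\boldsymbol\alpha)<0,\qquad \textstyle\sum'\alpha_i=O(\omega_0).\tag{12}$$

Under (12), anchor $k$ has residual $\theta_k-2+o(1)$, and an ordinary point has

$$\rho_i=\theta_1b_i'+\theta_2(b_i-b_i')+\mathbf a_i^T\mathbf v-2+o(1).\tag{13}$$

Also, the variables of the negative points sum to a number in $(0,3C)$. So there is a negative point in $I_{\rm up}$ and one in $I_{\rm low}$. Consequently, shrinking never removes a negative point, a free variable, or an index of $I_{\rm up}$ with $\rho_i\le0$. At the end of a round it follows that

$$\theta_1=\theta_2=1,\qquad |\rho_i|\le\tfrac12\ \text{ for every ordinary point with }\alpha_i>0.\tag{14}$$

The first iteration pairs the first anchor with a negative point. Its unconstrained length is $2C$, so it sets $\theta_1=1$. The residuals are then $-L-2$ for delay points, $-2$ for the second anchor, $-1$ for the switch and the first anchor, and $2$ for all other positive points.

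### B. The Run Without Shrinking

We follow WSS 2. Each of the next $s_0$ iterations selects an unused delay point. Its partner is a negative point, because the first anchor gives a smaller violation and a used delay point gives about twice the curvature. The step has length $O(1)$ and brings the residual to zero.

The second anchor is selected next. A negative partner gives $\delta^2/\kappa=(4+o(1))C$, while every other partner gives at most $(1/2+o(1))C$. The step fills a second negative point and brings the anchor to within $O(1)$ of $C$. The third negative point has room $C-O(1)$.

The exits now have residuals $-(1+o(1))W$. We claim that the next $P$ iterations pair each exit once with the third negative point. During these iterations, near-orthogonality and (13) give the following residuals:

- $-(1+o(1))W$ for unused exits, and $o(1)$ for used exits and delay points;
- at least $-(1/2+o(1))W$ for the switch;
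- at least $-o(1)W$ for counter constraints and twins, by (9).

So the first index is an unused exit. Compared with a negative partner, a used exit or delay point nearly doubles $\kappa$. An anchor reduces $\delta$ by $1+o(1)$ and changes $\kappa$ by only $O(W/C)$, which is $o(1)/W$. The negative partner therefore wins, proving the claim.

By (10), every exit now has $\alpha_i=W(1+O(\omega^{-2d-2}))$. The leading terms cancel in (9), so

$$\sum_j\alpha_{{\rm ex},j}\boldsymbol\nu_j=O(W\omega^{-3d-3})=O(\omega^{5d+3}).$$

Thus $h$ and all counter variables are $O(\omega^{-2})$. Every counter constraint has value $1+o(1)$. The exit equations give $\xi_j=1+o(1)$, so $g_{\rm sw}=P-1+o(1)$. All unused points therefore have positive residuals.

If the second anchor is below $C$, one more iteration pairs it with the negative point and fills it. This changes the residuals by $o(1)$. Then $m-M=o(1)\le\epsilon$, which proves statement 1).

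The same estimates apply to the exact solution of the sub-problem on the negative points, anchors, delay points, and exits. Indeed, near-orthogonality and $f<0$ give (12). The anchors are then at $C$, and (13) determines the other variables as above. This solution is therefore optimal for (1).

### C. The Run With Shrinking

We first describe the end of a round whose support contains $B_t$.

**Lemma 5** *Suppose $\boldsymbol\alpha$ satisfies (14) and $\sum'\alpha_i=O(W)$, and that $\alpha_i>0$ for all $i\in B_t$. Suppose every other ordinary point in its support is a delay point, a constraint satisfied by $\mathbf z^t$, or a twin of such a constraint. Then the ordinary support consists only of $B_t$ and delay points, and*

$$\|\mathbf v-\hat{\mathbf v}^t\|=O(\omega_*/\omega),\qquad f(\boldsymbol\alpha)=-3C-\Phi_t+O(W).\tag{15}$$

*Proof:* By (13) and (14), the delay points have $\alpha_i=O(1)$. They contribute $O(1)$ to $\mathbf v$ and $f$, so we omit them.

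On the support, $\mathbf a_i^T\mathbf v+b_i=O(1)$. Also $\mathbf a_i^T\hat{\mathbf v}^t+b_i\ge0$ there, with equality on $B_t$. Setting $\hat\alpha_i=0$ outside $B_t$, Lemma 3 gives

$$\|\mathbf v-\hat{\mathbf v}^t\|^2=\sum\nolimits'(\alpha_i-\hat\alpha_i)\big[(\mathbf a_i^T\mathbf v+b_i)-(\mathbf a_i^T\hat{\mathbf v}^t+b_i)\big]\le O(W).$$

This is the first estimate in (15). It implies that a point of the support outside $B_t$ would have residual at least $c\,\omega_*$, contrary to (14).

Finally, expanding (11) gives $f=-3C+\frac12\|\mathbf v\|^2+\sum'\alpha_ib_i+O(W)$. Since $b_i=-\mathbf a_i^T\hat{\mathbf v}^t$ on $B_t$, the two middle terms sum to $\frac12\|\mathbf v-\hat{\mathbf v}^t\|^2-\Phi_t$. ■

We prove by induction that $\boldsymbol\alpha^t$ satisfies the hypotheses of Lemma 5 for $t=0,\ldots,T-1$.

*The first round.* We claim that each of the at most $s_0$ remaining iterations of Step 1 has a delay point as its first index, and that residuals on $I_{\rm low}$ stay at most $o(1)$.

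Before each iteration, an unused delay point has residual $-L-2+o(1)$. Any pair whose first index is not a delay point has violation at most $2+o(1)$. Both selection rules must therefore choose a delay point. The step has length $O(1)$. Up to $o(1)$, it changes only the residuals of the delay points in the pair. The partner's residual does not increase, and that of the first index ends no higher than the partner's. This proves the claim.

Hence $J(\boldsymbol\beta^0)$ consists of the negative points, anchors, delay points, and switch. Among the removed variables, only the $P$ exits are nonzero in the optimum found in Section V-B. This proves statement 3).

The vectors $\mathbf a_i$ of the switch and delay points are orthogonal, with norms at least $c$. Since $f<0$, (11) gives $c\sum'\alpha_i^2\le8C+4\sum'\alpha_i$. So (12) holds throughout round $0$. By (13), the switch has residual at most $-1+o(1)$ whenever its variable is zero. It is therefore never removed, and ends with a positive value. By (13) and (14), this value is $O(W)$. As $B_0$ contains only the switch, the induction starts.

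*A bound for all later iterates.* For any $\tilde{\mathbf v}$, put $\tilde{\mathbf w}=(\omega_0,\omega_0,\tilde{\mathbf v})$. Using $\frac12\|\mathbf w\|^2\ge\mathbf w^T\tilde{\mathbf w}-\frac12\|\tilde{\mathbf w}\|^2$ in (11),

$$f(\boldsymbol\alpha)+3C\ge-\tfrac12\|\tilde{\mathbf v}\|^2+\sum\nolimits'\alpha_i(\mathbf a_i^T\tilde{\mathbf v}+b_i-2)+(2-\theta_1-\theta_2)C.\tag{16}$$

Take $h=1$, make all counter constraints equal to $1$ by (F2), and choose $\boldsymbol\xi=O(1)$ so that the switch and exits are at least $1$. Give the delay coordinates the value $\omega_*$ and the twin coordinates the value $0$. Then every coefficient of $\alpha_i$ in the sum is at least $c\,\omega_*$. By (7), $\frac12\|\tilde{\mathbf v}\|^2=\Phi_0+O(\omega_h^2)$.

Since $f$ never increases, (15) at $t=0$ and (16) imply

$$\textstyle\sum'\alpha_i=O(\omega_h^2/\omega_*)=O(W)\tag{17}$$

for all later iterates. In particular, (12) holds.

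*The induction step.* Let $t\le T-2$, let $i^*$ be the leading constraint at time $t$, and write $\pi=\pi_{i^*}$.

1) *The next active set.* By (13), (15), and Lemma 3, the residual of constraint $i$ at $\boldsymbol\alpha^t$ is $\pi_i(g_i(\mathbf z^t)+o(1))$. Its twins have residual $L\pi_i(g_i(\mathbf z^t)+1/2+o(1))$.

   Thus $\rho_{i^*}=-(1+o(1))\pi$, and the twins of $i^*$ have residual $-(L/2+o(1))\pi$. All other residuals are at least $-o(1)\pi$. Residuals on $I_{\rm low}$ are at most $1/2$.

   Before each of the at most $s$ iterations in Step 4, an unused twin of $i^*$ remains. Since $\sigma L/2\ge2$, both selection rules take a twin of $i^*$ as the first index. The curvature is at least $\omega_h^2$, so the step has length $O(1/\omega_h)$. Up to $o(1)$, only the residuals of twins in the pair change. As with the delay points, residuals on $I_{\rm low}$ stay at most $1/2+o(1)$.

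   Therefore the ordinary points of $J(\boldsymbol\beta^{t+1})$ are delay points, members of $E_t$, or their twins. By (2), those of the next active set are delay points, members of $U_t$, or their twins. This active set contains $i^*$.

2) *The round reduces $f$ by at least $c\pi^2$.* For an exact solve, it suffices to consider the step pairing $i^*$ with a negative point that has enough room.

   In Step 3b, consider the iterations until $\rho_{i^*}$ first exceeds $-\pi/2$. Until then $i^*$ cannot be removed, and the round cannot end. A step of length $\lambda$ changes $\rho_{i^*}$ by $O(\lambda\min(1,\sqrt\kappa))$. This holds because $\mathbf x_{i^*}$ has no twin coordinates, and all other coordinates of all points are $O(1)$.

   We claim that $\delta\ge c\pi\min(1,\sqrt\kappa)$. Under WSS 1, $\delta\ge\sigma\pi/2$. Under WSS 2, the first index $i$ has $\rho_i\le-\pi/2$, and comparison with a negative partner gives
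   $$\delta^2/\kappa\ge\pi^2/(4\|\mathbf x_i\|^2).$$
   If $i$ is not a twin, then $\|\mathbf x_i\|=O(1)$. If it is a twin, then $\kappa\ge\omega_h^2\ge\|\mathbf x_i\|^2/2$. The claim follows in both cases.

   Each step thus reduces $f$ by at least $c\pi$ times the absolute change in $\rho_{i^*}$. These changes sum to at least $\pi/3$. With (15), we obtain
   $$f(\boldsymbol\alpha^{t+1})\le-3C-\Phi_t-c\pi^2+O(W).\tag{18}$$

3) *The new support contains $B_{t+1}$.* Suppose $\alpha_i^{t+1}=0$ for some $i\in B_{t+1}$. Let $\tilde{\mathbf v}$ be the point from Lemma 4. Choose its twin and delay coordinates, all $O(1)$, so that $\mathbf a_j^T\tilde{\mathbf v}+b_j\ge0$ for those points too. By 1), this inequality holds on the whole ordinary support of $\boldsymbol\alpha^{t+1}$. Then (16) and (17) give
   $$f(\boldsymbol\alpha^{t+1})\ge-3C-\Phi_t-O(\pi^2/\omega^2)-O(W).$$
   Since $W\le\pi^2/\omega^2$, this contradicts (18).

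By Lemma 2, $\mathbf z^{t+1}$ satisfies all of $U_t$. The hypotheses of Lemma 5 therefore hold at time $t+1$, completing the induction.

At each of $\boldsymbol\alpha^0,\ldots,\boldsymbol\alpha^{T-1}$, the leading constraint has a large negative residual, so the stopping test fails. This proves statement 2).

It remains to choose $\omega$. Errors do not accumulate over rounds, because Lemma 5 derives (15) afresh each time. Every constant above comes from a fixed number of sums, products, and linear systems whose size and coefficient lengths are polynomial in $l$ and $\log(1/\sigma)$. Its logarithm is therefore polynomially bounded. An integer $\omega$ of the stated bit length satisfies all the required inequalities, and Theorem 1 is proved. ■

After round $0$, the left inclusion in (2) was used only to ensure that $A$ contains $i^*$, the negative points, and the free variables. This also covers the single reconstruction that LIBSVM makes at tolerance $10\epsilon$, after which it shrinks using the previous $m_A$ and $M_A$. On our data, the only additional points this can remove are anchors already at $C$.

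We now compare this construction with earlier ones. Exponential examples are known for the simplex method [15], Wolfe's minimum-norm algorithm [6], and SVM regularization paths [12]. These procedures admit one variable at a time. Binary counters with auxiliary delay chains were used against strategy and policy iteration [11], [9], which make many switches at once, and our counter follows that general idea. Geometrically decreasing weights are also a standard way to make an objective evaluate a circuit; see, for example, [10].

Shrinking differs from these methods because it optimizes over all violating variables together and may remember earlier ones. The rotating tokens in (5) handle these two features. The switch and exits then let the optimum be easy for SMO, although the shrunk problems lead into the counter.

## VI. Extensions

### A. Caching

Caching stores recently used columns of $Q$. Its theoretical support is again the asymptotic result of [3], and replacement policies have been compared in [16]. No policy repairs the behavior above.

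**Corollary 2** *On the instance of Theorem 1, suppose sub-problems are solved by SMO and each iteration requests the columns of its two indices. A cache holding at most $N$ columns incurs at least $2^{\,n-1-N/(2P)}-1$ misses, under any replacement policy.*

*Proof:* Let $k=\lfloor N/(2P)\rfloor+1$. The bound is trivial if $k>n$. Otherwise our induction covers at least $2^{n-k}-1$ complete runs of levels $1,\ldots,k$. In each run, all $2Pk>N$ constraints of those levels enter the support, so each run causes a miss. ■

### B. How Much Patience Is Enough

The next result adapts an argument of Clarkson [4]: the violators always include a variable needed at the optimum.

**Theorem 2** *Run Algorithm 1 with $s=0$, exact solves, and the largest active set permitted by (2). Let $\bar{\boldsymbol\alpha}$ be optimal, and let $S$ be the number of indices outside $J(\boldsymbol\beta^0)$ at which $\boldsymbol\beta^0$ and $\bar{\boldsymbol\alpha}$ differ. If $r\ge S$, there are at most $S+1$ rounds.*

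*Proof:* Suppose $\boldsymbol\alpha$ is optimal on $A$ but not for (1). Since $m_A\le m$ and $M\le M_A$, there is a number $b\in[m_A,M_A]\cap[M,m]$. Convexity and feasibility give

$$0>\nabla f(\boldsymbol\alpha)^T(\bar{\boldsymbol\alpha}-\boldsymbol\alpha)=\sum_i(b-\gamma_i)y_i(\bar\alpha_i-\alpha_i).$$

Take a negative term. Its index is in $I_{\rm up}$ with $\gamma_i>b$, or in $I_{\rm low}$ with $\gamma_i<b$. Hence it lies in $J(\boldsymbol\alpha)\setminus A$ and has $\alpha_i\ne\bar\alpha_i$.

The first $r+1$ active sets are nested. Each unsuccessful round among them therefore adds one of the $S$ misjudged indices. Once all have been added, $\bar{\boldsymbol\alpha}$ is feasible for the sub-problem. ■

In Theorem 1, $S=r+2$. Thus patience $S$ guarantees $S+1$ rounds, while patience $S-2$ permits $2^{\Omega(l/S)}$. In terms of $l$ alone, patience $l$ gives linearly many rounds, and patience $o(l/\log l)$ permits superpolynomially many.

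There is a simple remedy that needs neither $S$ nor exact solves. Take $s=0$ and solve each sub-problem to tolerance $\epsilon$. Allow removals only when $t$ is zero or a power of two, and in other rounds add $J(\boldsymbol\beta^t)$ to the previous active set. Every unsuccessful check adds an index, because the maximal violating pair cannot lie inside $A$. Some power of two lies in $(l,2l]$, and no removal occurs in the following $l$ rounds. So there are at most $3l+1$ rounds.

### C. The RBF Kernel and Chunking

The iteration counts of Theorem 1 also occur with the RBF kernel. First, the positive points are linearly independent. Anchors span the first two coordinates, and twins and delay points have private ones, so it suffices to check the square system (5). On a direction annihilated by its linear parts, (F2) bounds the counter variables by $O(|h|)$. The exits then give $\sum_j\xi_j=o(1)h$, and the switch forces the direction to vanish.

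Hence, apart from repetitions of the origin, the squared distances $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$ are those of a nondegenerate simplex. For small $\tau>0$, so are $-\ln(1-\tau D_{ij})/\tau$. Points with these squared distances have RBF kernel values $1-\tau D_{ij}$, with kernel parameter $\tau$.

Under $\mathbf y^T\boldsymbol\alpha=0$, this kernel acts as $2\tau$ times the linear kernel, up to a common shift of all $\gamma_i$. Dividing $C$ and $\boldsymbol\alpha$ by $2\tau$ reproduces every run.

Chunking [1] repeatedly solves a sub-problem consisting of the current support vectors and some violators. Take $s=s_0=0$, and start with the negative points, anchors, and switch. Suppose every later chunk contains the support vectors and a maximal violating pair, and obeys the right inclusion in (2). All three negative points are support vectors, and the maximal violating pair contains $i^*$. Section V-C therefore gives at least $T$ rounds, for any chunk size.

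### D. Linear Programming and the Lasso

Deleting inactive constraints is an old technique in cutting plane methods [7]. The counter applies there as well.

**Theorem 3** *Each of the following methods can require $2(r+2)(2^n-1)$ solves on a problem with $O(n(r+2))$ variables and constraints.*

1) *Constraint generation for linear programming that adds all violated constraints, and deletes a generated constraint after it has been strictly satisfied in $r+1$ consecutive solves.*
2) *The working set method for the Lasso that starts from the empty set, adds all features violating the optimality condition, and deletes a feature after its condition has held strictly in $r+1$ consecutive solves.*

*Proof:* Use only the counter constraints, with $h=1$.

1) Minimize $\sum_q\omega_q\zeta_q$, with the permanent constraints $\zeta_q\ge\pm z_q$. We construct a subgradient of $\sum_q\omega_q|z_q|$ at $\mathbf z^t$. At each non-idle variable, use $\omega_q\operatorname{sign}(z_q^t)$. At each idle variable, choose the entry that makes the subgradient orthogonal to $\mathbf D^q$. This entry is $O(\omega_q/\omega)$, so it lies strictly between $-\omega_q$ and $\omega_q$.

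   The inner product with each $\mathbf D^i$ is positive. Thus $\mathbf z^t$ is the unique optimum subject to $B_t$. By Lemma 2, the method visits every configuration.

2) By (F2), choose a point at which all counter constraints equal a constant $\Gamma$ larger than every $|g_i(\mathbf z^t)|+1$. Let $\mathbf v^\circ$ be its weighted counter coordinates, and write (8) in these coordinates only. Consider
   $$\min_{\boldsymbol\mu}\ \tfrac12\|\mathbf v^\circ-X\boldsymbol\mu\|^2+\|\boldsymbol\mu\|_1,\qquad X_i=\mathbf a_i/(\pi_i\Gamma).$$
   At $\mathbf v=X\boldsymbol\mu$, the correlation $X_i^T(\mathbf v^\circ-\mathbf v)$ equals $1-g_i/\Gamma$. Lemma 3, with $h$ fixed, supplies solutions with positive coefficients on $B_t$. At these solutions a feature violates the Lasso optimality condition exactly when $g_i<0$, and satisfies it strictly exactly when $g_i>0$. Lemma 2 again applies. ■

## VII. Discussion and Conclusions

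The asymptotic correctness of shrinking does not imply any polynomial bound on its cost. Two early mistakes can turn a constant number of SMO iterations into exponentially many rounds. Solving sub-problems exactly does not help. The number of rounds is controlled by how long restored variables are retained.

### A. Limits of the Construction

Our data have polynomial bit length, but $C$ is exponentially large and the runs assume exact arithmetic. The results do not predict such slowdowns on ordinary data. The worst-case number of rounds for a normalized kernel and moderate $C$ remains open.

### B. Guarantees for Shrinking Rules

Section VI-B bounds rounds, but not the size of the active set or the number of inner iterations. Safe screening [19] avoids mistakes altogether, but removes a variable only after its optimal value has been certified. It would be useful to have a rule that keeps active sets nearly as small as the usual heuristic, and whose total cost is never much larger than that of SMO without shrinking.

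## References

[1] B. E. Boser, I. Guyon, and V. Vapnik. A training algorithm for optimal margin classifiers. In *Proceedings of COLT*, pages 144–152, 1992.

[2] C.-C. Chang and C.-J. Lin. LIBSVM: A library for support vector machines. *ACM Transactions on Intelligent Systems and Technology*, 2(3):27, 2011.

[3] P.-H. Chen, R.-E. Fan, and C.-J. Lin. A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17(4):893–908, 2006.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[5] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

[6] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1):138–169, 2020.

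[7] B. C. Eaves and W. I. Zangwill. Generalized cutting plane algorithms. *SIAM Journal on Control*, 9(4):529–542, 1971.

[8] R.-E. Fan, P.-H. Chen, and C.-J. Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.

[9] J. Fearnley. Exponential lower bounds for policy iteration. In *Proceedings of ICALP*, 2010.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC*, pages 892–903, 2024.

[11] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *Proceedings of LICS*, 2009.

[12] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

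[13] D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7:733–769, 2006.

[14] T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1998.

[15] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[16] Q. Li, Z. Wen, and B. He. Adaptive kernel value caching for SVM training. arXiv:1911.03011, 2019.

[17] C.-J. Lin. A formal analysis of stopping criteria of decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 13(5):1045–1052, 2002.

[18] N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Proceedings of COLT*, 2009.

[19] K. Ogawa, Y. Suzuki, and I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. In *Proceedings of ICML*, 2013.

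[20] J. C. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1998.

## Appendix

### A. Proof of Lemma 1

Consider the levels below $k^*$, from the bottom up. An off level has all $z_{k,j}=0$. A done level with $\mathbf u^{k-1}=\mathbf 0$ has all $z_{k,j}=1$. In either case (4) gives $\mathbf u^k=\mathbf 0$. At the current level, (4) gives $\mathbf u^{k^*}=\mathbf c^p$.

Now let $k>k^*$. Suppose the entries of $\mathbf u^{k-1}$ at positions $j\not\equiv p\pmod P$ lie in $[\mu,\chi\mu]$, where $\mu\ge2$ and $1\le\chi\le2$. Since all entries sum to zero, every partial sum has absolute value at most $2P\mu$.

If level $k$ is done, the formula for its links gives

$$\sum_{j=0}^{2P-1}|z_{k,j}-z_{k,j+1}|\le2^{P+1}P\mu.$$

The entries of each $\mathbf c^j$ have size at most $2P$. Hence each entry of the sum in (4) has size at most $H\mu$. If level $k$ is waiting, that sum is $\mathbf c^0$, and the same bound holds.

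The entries of $\mathbf u^k$ at positions $j\not\equiv p\pmod P$ therefore lie in $[(G-H)\mu,\ (G+H)\chi\mu]$. The lower endpoint is at least $2$. The ratio of the endpoints grows by the factor

$$\frac{G+H}{G-H}=1+\frac1{2n}.$$

It starts at $1$ and $(1+1/(2n))^n<2$, so the induction continues through level $n$. The remaining entry is minus the sum of the others, and is thus at most $-2$. ■
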